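# Minimum Entropy Reduces to MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the least random joint distribution that has $m$ given single and pairwise marginals. For every class of graphs, we reduce this non-convex problem to MAP inference in the same class. The reduction matches each marginal to relative error $\epsilon$ and exceeds the minimum entropy by at most $\log(\epsilon^{-2}\log m)+O(1)$ bits. A variant comes within a factor $O(\epsilon^{-2}\log m)$ of the minimum support size. Under a strict feasibility condition, which complete marginals on trees always satisfy, the marginals can be matched exactly.

We prove lower bounds with the same leading constants. Unless NP $\subseteq$ BPP, the best excess entropy attainable in polynomial time with exact marginals is $(3\pm o(1))\log\log m$ bits on trees and $(1\pm o(1))\log\log m$ bits on paths.

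## 1 Introduction

Low-order marginals rarely determine a joint distribution. The distributions that fit them range from a most random one, which is the subject of the maximum entropy literature, to a least random one, which explains the data by a few likely configurations. The second extreme measures how much randomness the data actually force.

Roughgarden and Kearns [1] showed that several questions about marginals reduce to inference in Markov networks, with the underlying graph left unchanged. They also proposed optimizing over all consistent distributions, and offered small support as the counterpart of maximum entropy. Their algorithm returns a vertex of a linear program, so its support is at most about $m$.

That guarantee does not compare the output with the best distribution for the given data. Take $n=2^r-1$ bits, each with marginal $1/2$. Two complementary strings fit these marginals with one bit of entropy. The uniform distribution on the simplex code also fits them, is also a vertex, and has entropy $\log(n+1)$.

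We therefore consider the optimization problems themselves:

- MIN ENTROPY: Which consistent distribution has the least entropy?
- MIN SUPPORT: Which consistent distribution has the smallest support?

Our main results, summarized in Figure 1, are informally as follows:

- Both problems reduce to MAP INFERENCE, for every class of graphs, if the marginals may be perturbed by a small relative error.
- MIN ENTROPY reduces to MAP INFERENCE with no perturbation when the marginals are strictly feasible in a multiplicative sense.
- The losses in these reductions have optimal dependence on $m$, already on trees.
- Paths have their own sharp threshold, one third of the threshold for trees.

| Instances | Marginals matched | Excess entropy achieved | Hard to achieve |
|---|---|---|---|
| Any class with tractable MAP | to relative error $\epsilon$ | $\log(\epsilon^{-2}\log m)+O(1)$ | $(1-\delta)\log(\epsilon^{-2}\log m)$, on stars |
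| The same, $\rho$-robust marginals | exactly | $3\log\log m+2\log\frac1\rho+O(1)$ | $(3-\delta)\log\log m$, on trees |
| Trees, complete marginals | exactly | $3\log\log m+O(1)$ | $(3-\delta)\log\log m$ |
| Paths, complete marginals | exactly | $\log\log m+O(1)$ | $(1-\delta)\log\log m$ |
| Treewidth 2, complete marginals | exactly | $\log m$, from [1] | $(\log m)^{1-\delta}$ |

*Figure 1: Summary of results. The theorems give the complexity assumptions and the range of $\epsilon$.*

Our algorithms start from one observation: an assignment cannot be more likely than the rarest given event that contains it. Charging each assignment for that event gives a linear program whose dual separation problem is MAP inference. We solve it and round one scale at a time. The lower bounds show that no efficient method improves on this to leading order.

**Related Work:** When the data graph has no edges, MIN ENTROPY is the minimum-entropy coupling problem. It is NP-hard [2], is used in causal inference [3], and can be approximated within an additive constant [4, 5, 6]; see [7] for recent work on its approximability. Those algorithms rely on the freedom to combine the values of different variables arbitrarily, which overlapping marginals remove. For pairwise marginals, Albanna et al. [8] bound the minimum entropy in terms of the number of variables. We know of no earlier algorithm with excess $o(\log m)$ on general paths or trees.

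On paths, MIN SUPPORT is minimum flow decomposition, for which Hartman et al. [9] give a bicriteria approximation. Kulkarni, Lee and Singh [10] study the analogous problem for doubly stochastic matrices.

Several of our ingredients are known. MAP inference is used as a separation oracle in [1]. Replacing probabilities by upper bounds to linearize entropy appears in [11, 12], for different problems. Our sampling step is in the tradition of [13, 14], and rounding flows scale by scale follows [15]. Testing labels against a set system goes back to Lund and Yannakakis [16]. Networks that reuse light paths in series appear in the examples of Cáceres et al. [17].

## 2 Preliminaries

### 2.1 Problem Definitions

We use the model of [1]. There are variables $X_1,\dots,X_n$ with finite ranges, whose sizes are part of the input. Let $A$ be the set of joint assignments. The input lists $m$ events $e\subseteq A$, each with a rational marginal $\mu_e$. An event has the form $\{X_i=s\}$ or $\{X_i=s,X_j=t\}$. We also count the sure event $A$, with $\mu_A=1$, among the $m$ events. Logarithms are base 2, and $m\ge4$.

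The *data graph* joins $i$ and $j$ if some listed event involves both. The marginals are *complete* if every single marginal, and the entire table of every edge, is listed.

A distribution $p$ is *$\epsilon$-consistent* if $|p(e)-\mu_e|\le\epsilon\mu_e$ for all listed $e$, and *consistent* if this holds with $\epsilon=0$. We assume that a consistent distribution exists. Otherwise $\mu$ can first be replaced by closest consistent marginals, using [1, Theorem 4.1].

Let $H^*$ and $S^*$ be the minimum entropy and the minimum support size of a consistent distribution. All distributions are output as explicit lists. An *atom* is an assignment with positive probability.

For a class $\mathcal G$ of graphs, MAP INFERENCE($\mathcal G$) asks for an assignment that maximizes a sum of given rational log-potentials on the vertices and edges of a graph in $\mathcal G$.

**Definition 2.1 (Robust Marginals)** *For $0<\rho\le1$, the vector $\mu$ is $\rho$-robust if the following holds: every $\nu$ in the affine hull of the consistent marginal vectors with $|\nu_e-\mu_e|\le\rho\mu_e$ for all $e$ is consistent.*

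This is a multiplicative version of the strict feasibility condition that [1] assumes for maximum entropy. It permits marginals that are zero or exponentially small.

Complete marginals on a forest are always 1-robust. Indeed, any such $\nu$ is nonnegative and satisfies the local marginalization equations, and on a forest this implies consistency [18].

### 2.2 Linear Programming

We need two consequences of the ellipsoid method.

**Theorem 2.2 ([19, §6.5])** *Consider a feasible, bounded linear program in standard form, with $m$ equality constraints and coefficients of polynomial bit length. If its dual has a polynomial-time separation oracle, then an optimal solution with at most $m$ nonzero entries can be found in polynomial time.*

**Theorem 2.3 ([1, Theorems 3.1 and 3.5])** *Suppose MAP INFERENCE($\mathcal G$) is solvable in polynomial time. Then, for data graphs in $\mathcal G$, one can decide consistency in polynomial time, and find a consistent distribution with at most $m$ atoms when one exists.*

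### 2.3 Label Cover

A LABEL COVER instance consists of a bipartite multigraph with sides $U,V$ and $N$ edges, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling satisfies $f$ if $\pi_f$ sends the label of $u$ to the label of $v$. Let $\mathrm{val}$ be the largest fraction of edges that one labeling satisfies.

Write $W=U\cup V$, and let $\lambda$ be the power of two in $[\log N,2\log N)$.

**Theorem 2.4 (Hardness of LABEL COVER)** *Fix constants $\delta>0$ and $c\ge1$, and consider regular instances.*

*(a) [20, 21] It is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\lambda^{-c}$, even when $\log|\Sigma|\le\lambda^{\delta/4}$.*

*(b) [22] Distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le2^{-\lambda^{1-\delta}}$ is NP-hard under quasipolynomial-time reductions, even when $|\Sigma|\le N$.*

For (a), the biregular instances of [20] have soundness $\theta$ and $\log|\Sigma|\le\mathrm{poly}(1/\theta)$. Take $1/\theta$ to be a small power of $\lambda$, and repeat in parallel a constant number $k$ of times. By [21], the soundness becomes at most $(4\theta)^{k/4}$.

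A biregular instance can be made regular without changing its value: take $|V|$ copies of each left vertex and $|U|$ copies of each right vertex, and repeat each edge between all pairs of copies.

## 3 MIN ENTROPY, MIN SUPPORT Reduce to MAP INFERENCE

This section gives reductions that hold for every class of graphs.

**Theorem 3.1 (Main Result 1)** *Suppose MAP INFERENCE($\mathcal G$) is solvable in polynomial time. Given consistent marginals with data graph in $\mathcal G$, and $\epsilon\in(0,1]$, each of the following can be computed in expected polynomial time:*

*(a) an $\epsilon$-consistent distribution with entropy at most $H^*+\log(\epsilon^{-2}\log m)+O(1)$;*

*(b) an $\epsilon$-consistent distribution with $O(S^*\epsilon^{-2}\log m)$ atoms;*

*(c) if $\mu$ is $\rho$-robust, a consistent distribution with entropy at most*
$$H^*+3\log\log m+2\log(1/\rho)+O(1).$$

*The algorithm in (c) does not need to know $\rho$.*

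For an event with $\mu_e>0$, define its *level* $\ell_e=\lfloor\log(1/\mu_e)\rfloor$, so that
$$2^{-\ell_e-1}<\mu_e\le2^{-\ell_e}.\tag{1}$$
Let $A^+$ be the set of assignments that lie in no event with marginal zero. For $a\in A^+$, let $\ell(a)=\max_{e\ni a}\ell_e$. For a cost function $\kappa$, either $\kappa(j)=j$ or $\kappa(j)=2^j$, consider the linear program

$$
\begin{array}{lll}
(P_\kappa)\quad\min & \sum_{a\in A^+}\kappa(\ell(a))\,p_a &\\
\text{subject to:} & \sum_{a\in A^+\cap e}p_a=\mu_e & \text{for all } e\\
& p_a\ge0 & \text{for all } a\in A^+.
\end{array}
$$

**Lemma 3.2 (Linear Relaxation)** *The optimum of $(P_\kappa)$ is at most $H^*$ for $\kappa(j)=j$, and at most $S^*$ for $\kappa(j)=2^j$.*

*Proof:* Every consistent distribution $p$ is feasible. It satisfies $p_a\le\mu_e$ whenever $a\in e$, so $p_a\le2^{-\ell(a)}$. Each atom therefore has $p_a\ell(a)\le p_a\log(1/p_a)$ and $p_a2^{\ell(a)}\le1$. ■

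**Lemma 3.3 (Separation by MAP Inference)** *Under the hypothesis of Theorem 3.1, an optimal solution of $(P_\kappa)$ with at most $m$ atoms can be found in polynomial time.*

*Proof:* The dual constraints are $y(a)\le\kappa(\ell(a))$ for $a\in A^+$, where $y(a)=\sum_{e\ni a}y_e$.

For each level $j$ that occurs, maximize $y(a)$ over $\{a\in A^+:\ell(a)\le j\}$. This takes one MAP computation on the data graph. Use $y$ as the log-potentials, but give log-potential $-2\|y\|_1-1$ to every event with $\mu_e=0$ or $\ell_e>j$. The answer avoids these events if any assignment does.

Suppose $a$ violates its constraint. Then the maximizer $a'$ for $j=\ell(a)$ also violates its constraint, because
$$y(a')\ge y(a)>\kappa(j)\ge\kappa(\ell(a')).$$
Checking the maximizers is thus a separation oracle, and Theorem 2.2 applies. ■

Let $p$ be this solution. The entropy of $p$ may be far larger than its objective value, so we round it.

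Fix an integer $D\ge2$. Let $P_j$ be the probability under $p$ that $\ell(a)=j$. For each $j$ with $P_j>0$, set
$$u_j=\frac{2^{-j-1}}{D},\qquad N_j=\lceil P_j/u_j\rceil.$$
An assignment of level $j$ lies in some event of level $j$. Hence $P_j\le m2^{-j}$ and $N_j\le2mD$.

A *$D$-rounding* of $p$ is a distribution obtained by choosing $N_j$ assignments for each such $j$, with repetition allowed, and giving each of them probability $P_j/N_j\le u_j$.

**Lemma 3.4 (Cost of Rounding)** *If $\kappa(j)=j$, every $D$-rounding has entropy at most $H^*+\log D+2$. If $\kappa(j)=2^j$ and $D\ge\log m+2$, every $D$-rounding has at most $3DS^*$ atoms.*

*Proof:* Merging repeated assignments cannot increase entropy. The entropy is therefore at most
$$\sum_jP_j\log\frac{N_j}{P_j}\le\sum_jP_j\log\frac1{u_j}+\sum_jP_j\log\Big(1+\frac{u_j}{P_j}\Big)\le\sum_jjP_j+\log(2D)+\frac1{D\ln2}.$$
Lemma 3.2 now gives the first claim.

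For the second claim, the number of atoms is at most $2D\sum_j2^jP_j\le2DS^*$ plus the number of levels. Fix a consistent distribution with $S^*\le m$ atoms. Each positive marginal lies in $[w,S^*w]$ for the probability $w$ of one of these atoms. There are thus at most $S^*(\log S^*+2)\le DS^*$ levels. ■

The last lemma removes the error in the marginals.

**Lemma 3.5 (Exact Repair)** *Let $\eta=1/\lceil\log m\rceil$. Given a distribution $\hat p$, define $\nu_e=(\mu_e-(1-\eta)\hat p(e))/\eta$.*

*(i) If $\nu$ is consistent, then under the hypothesis of Theorem 3.1 we can find, in polynomial time, a distribution consistent with $\mu$ whose entropy is at most $H(\hat p)+2$.*

*(ii) If $\mu$ is $\rho$-robust and $\hat p$ is $\eta\rho$-consistent, then $\nu$ is consistent.*

*Proof:* For (i), Theorem 2.3 gives a distribution $p'$ with marginals $\nu$ and at most $m$ atoms. The mixture $(1-\eta)\hat p+\eta p'$ has marginals $\mu$. Its entropy is at most $1+(1-\eta)H(\hat p)+\eta\log m$.

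For (ii), $\nu$ is an affine combination of two consistent vectors, and
$$|\nu_e-\mu_e|=\frac{1-\eta}{\eta}\,|\mu_e-\hat p(e)|\le\rho\mu_e.\qquad■$$

*Proof of Theorem 3.1:* Let $D=\lceil3\epsilon^{-2}\ln(4m)\rceil$. If $D\ge m$, then $p$ itself satisfies (a) and (b), and we return it.

Otherwise, form a $D$-rounding $\hat p$ by drawing $N_j$ independent samples from $p$ conditioned on level $j$, for each $j$. Then $\mathbb E\,\hat p(e)=\mu_e$, and events with marginal zero receive no samples.

A sample of level $j$ can lie in $e$ only if $j\ge\ell_e$. By (1), it then contributes at most $u_j<\mu_e/D$. The Chernoff bound gives
$$\Pr\big[\,|\hat p(e)-\mu_e|>\epsilon\mu_e\,\big]\le2\exp(-\epsilon^2D/3)\le\frac1{2m}.$$
So $\hat p$ is $\epsilon$-consistent with probability at least $1/2$. We check this and repeat until it holds. Lemma 3.4 gives (a) and (b).

For (c), run (a) with $\epsilon=\eta,\eta/2,\eta/4,\dots$. Stop as soon as the vector $\nu$ of Lemma 3.5 is consistent, and apply part (i) of that lemma.

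By part (ii), the final $\epsilon$ is at least $\eta\rho/2$, which gives the entropy bound. There are $O(\log m)$ rounds, because $\hat p=p$ and $\nu=\mu$ once $D\ge m$. ■

In particular, complete marginals on a forest can be matched exactly with excess entropy $3\log\log m+O(1)$. One $\log\log m$ comes from the union bound over events. The other two come from making the repair cheap.

## 4 LABEL COVER Reduces to MIN ENTROPY

All three of these terms are necessary, even on trees, where MAP inference is easy.

**Theorem 4.1 (Main Result 2)** *Fix $\delta>0$. Given complete marginals on a tree of depth four and a number $h$, it is NP-hard to distinguish $H^*\le h$ from $H^*\ge h+(3-\delta)\log\log m$.*

The same method shows that the tradeoff in Theorem 3.1(a) is optimal, and that part (c) needs an assumption such as robustness.

**Theorem 4.2 (Optimality of the Tradeoff)** *For all $\delta,\gamma>0$ there is an $\epsilon_0>0$ such that the following holds whenever $(\log m)^{-\gamma}\le\epsilon\le\epsilon_0$. Given marginals on a star, not necessarily complete, and an integer $s$, it is NP-hard to distinguish these cases:*

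- *$S^*\le s$, and hence $H^*\le\log s$;*
- *every $\epsilon$-consistent distribution has entropy at least $\log s+(1-\delta)\log(\epsilon^{-2}\log m)$, and hence has at least $s(\epsilon^{-2}\log m)^{1-\delta}$ atoms.*

**Theorem 4.3 (Treewidth Two)** *Fix $\delta>0$. For complete marginals on graphs of treewidth two, approximating $H^*$ within additive error $(\log m)^{1-\delta}$ is NP-hard under quasipolynomial-time reductions.*

In all lower-bound proofs, $\delta$ is small, $N$ is large, and $O(\cdot)$ hides absolute constants unless it describes instance size. It suffices to prove each statement with $O(\delta)$ in place of $\delta$. Every construction has $m\le\mathrm{poly}(N)$, so $\log\log m\le(1+o(1))\log\lambda$.

The reductions for Theorems 4.2 and 4.3 may turn an unsatisfiable instance into inconsistent marginals. Theorem 2.3 recognizes this case, so the hardness holds for consistent inputs.

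### 4.1 Linear Tests That Force Spreading

Take an instance from Theorem 2.4(a), and let $t$ be the largest even integer at most $\lambda^{1-\delta}$. Embed $\Sigma$ in a field of characteristic two with fewer than $2|\Sigma|$ elements. Each polynomial $g$ of degree less than $t$ defines the set of labels $b$ for which the first bit of $g(b)$ is 1.

Let $\mathcal B$ be the resulting multiset of sets. It has at most $2^\lambda$ members and is closed under complement. For a random $B\in\mathcal B$, the events $b\in B$ are unbiased and $t$-wise independent.

For an edge $f=(u,v)$ and $B\subseteq\Sigma$, define the *test set*
$$S_{f,B}=\big(\{u\}\times\pi_f^{-1}(B)\big)\cup\big(\{v\}\times(\Sigma\setminus B)\big)\subseteq W\times\Sigma.$$
A labeling that satisfies $f$, viewed as a subset of $W\times\Sigma$, has exactly one element in $S_{f,B}$.

Given vectors $y_w\in\mathbb R_{\ge0}^\Sigma$ for $w\in W$, and $D>0$, write
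$$z_f(B)=y_u(\pi_f^{-1}(B))-y_v(B),\qquad \mathrm{big}(w)=\sum_{b:\,y_w(b)\ge2/D}y_w(b).$$

**Lemma 4.4 (Spreading)** *Suppose every $y_w$ has total mass at most 2. Suppose also that all but a $\delta$ fraction of the edges satisfy $|z_f(B)|\le\epsilon$ for every $B\in\mathcal B$. Then*
$$\mathbb E_w\,\mathrm{big}(w)=O\big(\delta+\epsilon+D\epsilon^2/t+D\cdot\mathrm{val}\big).$$
*For any regular instance, if every $z_f$ is identically zero, the bound is $4D\cdot\mathrm{val}$.*

*Proof:* Fix an edge $f=(u,v)$ that satisfies the hypothesis. Put $\bar y(b)=y_u(\pi_f^{-1}(b))$ and $z=\bar y-y_v$. Let $z_1^*\ge z_2^*\ge\cdots$ be the sorted absolute values of $z$.

Hitczenko's inequality [23] states that, for independent uniform signs $\sigma_b$ and an absolute constant $C$,
$$\sum_{i\le t}z_i^*+\Big(t\sum_{i>t}(z_i^*)^2\Big)^{1/2}\le C\,\Big(\mathbb E\Big|\sum_b\sigma_bz(b)\Big|^t\Big)^{1/t}.$$
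Since $t$ is even, the moment is unchanged if $\sigma_b$ indicates membership in a random $B\in\mathcal B$. The signed sum is then $z_f(B)-z_f(\Sigma\setminus B)$, so the right side is at most $2C\epsilon$.

A coordinate with $|z(b)|\ge1/D$ satisfies $|z(b)|\le Dz(b)^2$. Treating the $t$ largest coordinates separately, we obtain
$$\sum_{b:\,|z(b)|\ge1/D}|z(b)|=O(\epsilon+D\epsilon^2/t).\tag{2}$$

Let $x(b)=\max\{\bar y(b),y_v(b)\}$, and consider a label with $x(b)\ge2/D$. If the smaller of the two values is at most $x(b)/2$, then $|z(b)|\ge x(b)/2\ge1/D$. Otherwise $x(b)\le D\bar y(b)y_v(b)$. By (2),
$$\max\{\mathrm{big}(u),\mathrm{big}(v)\}\le\sum_{b:\,x(b)\ge2/D}x(b)\le O(\epsilon+D\epsilon^2/t)+D\sum_b\bar y(b)y_v(b).\tag{3}$$

Now label the vertices independently, giving $w$ the label $b$ with probability at least $y_w(b)/2$. This shows that $\sum_b\bar y(b)y_v(b)$ has average at most $4\,\mathrm{val}$ over all edges.

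Average (3) over the edges, using the bound 2 on the exceptional ones. By regularity, a random endpoint of a random edge is uniform in $W$, which gives the first claim. If $z=0$, the sum in (2) is empty, which gives the second. ■

### 4.2 The Reductions

*Proof of Theorem 4.1:* Apply Theorem 2.4(a) with $c=4$. Let $K=2^\lambda$ and $R=\lceil|\Sigma|/\delta\rceil$. We specify *masses*, which become probabilities on division by
$$\Gamma=R|W|+|W|(|\Sigma|-1).$$

The root $X$ has a value $(r,w)$ of mass 1 for every $r\in\{1,\dots,R\}$ and $w\in W$. It also has $K(|\Sigma|-1)$ *filler* values for each $w$, each of mass $1/K$. For each $r$ we attach the following branch.

- The child $Y_r$ of $X$ equals $w$ if $X$ is $(r,w)$ or a filler value for $w$. Otherwise it equals $\bot$.
- The child $Z_r$ of $Y_r$ splits each value $w$, which has mass $|\Sigma|$, into values $(w,b)$ of mass 1, one for each $b\in\Sigma$. It equals $\bot$ when $Y_r=\bot$.
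- For each nonempty test set $S=S_{f,B}$ with $B\in\mathcal B$, the child $T_{r,S}$ of $Z_r$ is the indicator of $Z_r\in S$.
- The child $Q_{r,S}$ of $T_{r,S}$ splits the value 1, which has mass $|S|$, into one *wide* value of mass 1 and $K(|S|-1)$ *narrow* values of mass $1/K$. It equals $\bot$ when $T_{r,S}=0$.

These rules give complete, locally consistent tables on a tree of polynomial size.

Suppose $\mathrm{val}=1$. We use one atom for each value of $X$. In branch $r$, send the atom $(r,w)$ to $(w,b)$, where $b$ is the label of $w$. The filler atoms for $w$ fill the other $|\Sigma|-1$ values. Every test set then holds exactly one atom of mass 1, which takes the wide value. Its filler atoms take the narrow values. Hence $H^*=H(X)$.

Suppose instead that $\mathrm{val}\le\lambda^{-4}$, and let $p$ be any consistent distribution. Let $h_{r,w}$ be its entropy conditioned on $X=(r,w)$. The chain rule gives
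$$H(p)-H(X)\ge\frac1\Gamma\sum_{r,w}h_{r,w}.$$
Since $R|W|/\Gamma\ge1-\delta$, it suffices to show $\mathbb E_wh_{r,w}\ge(3-O(\delta))\log\lambda$ for each $r$. Fix $r$. We may assume $\mathbb E_wh_{r,w}\le3\log\lambda$.

Call an atom *light* if its mass is at most $1/K$. Let $l_w$ be the mass of the light atoms with $X=(r,w)$. Then $h_{r,w}\ge\lambda l_w$, so
$$\mathbb E_wl_w\le\frac{3\log\lambda}{\lambda}.\tag{4}$$

Let $y_w(b)$ be the mass of the non-light atoms with $Z_r=(w,b)$. Every atom with a filler root value is light, so $y_w(\Sigma)=1-l_w$.

A non-light atom cannot take a narrow value. Each test set therefore has $y$-mass at most 1, which says that $z_f(B)\le l_v$. Applying this to the complement of $B$, and using $z_f(\Sigma)=l_v-l_u$, gives $z_f(B)\ge-l_u$. Thus $|z_f(B)|\le l_u+l_v$.

By (4) and Markov's inequality, Lemma 4.4 applies with $\epsilon=6\log\lambda/(\delta\lambda)$. Take $D=\delta t/\epsilon^2$, so that $2\lambda^{3-2\delta}\le D\le\lambda^3$. The lemma gives $\mathbb E_w\mathrm{big}(w)=O(\delta)$.

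An atom with $X=(r,w)$ and mass at least $2/D$ is not light, so it is counted in $\mathrm{big}(w)$. It follows that
$$\mathbb E_wh_{r,w}\ge(1-O(\delta))\log(D/2)\ge(3-O(\delta))\log\lambda.$$
Taking $h$ to be an integer in $[H(X),H(X)+2]$ completes the proof. ■

*Proof of Theorem 4.2:* Apply Theorem 2.4(a) with $c=2\gamma+2$. Let $\epsilon_0=\delta$ and $s=|W|$.

The center $X$ of the star ranges over $W\times\Sigma$. There is a binary leaf $T_S$ for every set $S=\{w\}\times\Sigma$ and every test set $S=S_{f,B}$ with $B\in\mathcal B$. Pairwise marginals equal to zero force $T_S$ to be the indicator of $X\in S$. The only other listed marginals are $\Pr[T_S=1]=1/s$.

If $\mathrm{val}=1$, the uniform distribution on a satisfying labeling is consistent and has $s$ atoms.

Otherwise, take an $\epsilon$-consistent distribution, and put $y_w(b)=s\Pr[X=(w,b)]$. Zero marginals are matched exactly, so each of the sets $S$ has $y$-mass in $[1-\epsilon,1+\epsilon]$. Hence $y_w(\Sigma)\le2$ and $|z_f(B)|\le2\epsilon$.

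Lemma 4.4 with $D=\delta t/\epsilon^2$ gives $\mathbb E_w\mathrm{big}(w)=O(\delta)$. Since $\mathbb E_wy_w(\Sigma)=1$ and $y_w(b)\le2$,
$$H(X)-\log s=\mathbb E_w\sum_by_w(b)\log\frac1{y_w(b)}\ge(1-O(\delta))\log(D/2)-1.$$
The right side is at least $(1-O(\delta))\log(\epsilon^{-2}\log m)$. ■

*Proof of Theorem 4.3:* Start from Theorem 2.4(b). Use the tree of Theorem 4.1 with $K=1$, with the variables $Q_{r,S}$ omitted, and with $B$ ranging over singletons.

Add a binary variable $\Theta$ that indicates that $X$ is not a filler value. Join it to $X$ and to every $T_{r,S}$. Give the event $\{\Theta=1,T_{r,S}=1\}$ mass 1; the single marginals determine the rest of that table. The graph is a tree plus one vertex, so its treewidth is at most two.

If $\mathrm{val}=1$, then $H^*=H(X)$ as before. Otherwise, take a consistent distribution and fix $r$. Let $y_w(b)$ be the mass of $\{X=(r,w),Z_r=(w,b)\}$. Every $y_w$ and every test set has mass exactly 1, so every $z_f$ vanishes.

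With $D=1/(8\,\mathrm{val})$, Lemma 4.4 gives $\mathbb E_w\mathrm{big}(w)\le1/2$. The chain rule then gives
$$H^*-H(X)\ge\tfrac{1-\delta}{2}\log(D/2)=\Omega(\lambda^{1-\delta}).\qquad■$$

## 5 MIN ENTROPY on Paths

Paths are strictly easier than trees. Unlike graphs with no edges, however, they do not admit a constant additive approximation.

**Theorem 5.1 (Main Result 3)** *Consider complete marginals on a path.*

*(a) A consistent distribution with entropy at most $H^*+\log\log m+O(1)$ can be computed in deterministic polynomial time.*

*(b) For every $\delta>0$, distinguishing $H^*\le h$ from $H^*\ge h+(1-\delta)\log\log m$ is NP-hard under randomized polynomial-time reductions.*

*Proof of (a):* Form the usual trellis, with one arc for each single event and each pairwise event. Assignments correspond to its source-sink paths. Solve $(P_\kappa)$ with $\kappa(j)=j$, and let $D=2\lceil\log m\rceil$.

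The level-$j$ part of the solution is a flow of value $P_j$. Scale it to have value $N_j$. By flow integrality, we can round each arc up or down to obtain an integral flow of the same value. Decompose that flow into $N_j$ paths. Together, these paths form a $D$-rounding $\hat p$.

Level $j$ changes each marginal by at most $u_j$. It changes nothing on arcs where its flow is zero, which include all events with $\mu_e=0$ or $\ell_e>j$. By (1),
$$|\hat p(e)-\mu_e|\le\sum_{j\ge\ell_e}u_j\le\frac{2\mu_e}{D}=\eta\mu_e.$$
The marginals are 1-robust, so Lemmas 3.4 and 3.5 give a consistent distribution with entropy at most $H^*+\log D+4$. ■

Part (b) needs a different construction from Theorem 4.1. In a tree, every test starts from the same arrangement of atoms. On a path, the tests run in sequence, and each one can rearrange the atoms before the next. Appendix A gives a construction in which this movement is limited.

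## A Supplementary Material

This appendix proves Theorem 5.1(b). We start from Theorem 2.4(a) with $c=2$.

### A.1 A Covering Problem with Few Tests

Let $\mathcal H$ be a pairwise independent family of maps $\Sigma\to\{1,\dots,\lambda\}$, with $|\Sigma|\le|\mathcal H|\le\mathrm{poly}(N)$. Truncated affine maps over a field of characteristic two provide one. Set
$$\Omega=V\times\mathcal H\times\{1,\dots,\lambda\},\qquad q=\lceil\log(|\Sigma|/\delta)\rceil,\qquad R=\lceil q|\Omega|/\delta^2\rceil.$$

A random *test* picks a uniform $u\in U$. Then, independently for $i=1,\dots,q$, it picks an edge $f_i=(u,v_i)$ at $u$ and a map $g_i\in\mathcal H$. For a label $b$, write
$$\omega_i(b)=\big(v_i,\ g_i,\ g_i(\pi_{f_i}(b))\big)\in\Omega.$$
A set $L\subseteq\Omega$ *passes* the test if some $b$ has $\omega_i(b)\in L$ for all $i$. Draw $R$ independent tests.

**Lemma A.1 (Covering Gap)** *If $\mathrm{val}=1$, some set of size $|\Omega|/\lambda$ passes every test. If $\mathrm{val}\le\lambda^{-2}$, then with probability $1-o(1)$, no set of size at most $\delta|\Omega|/64$ passes more than $3\delta R$ tests.*

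*Proof:* Given a satisfying labeling $(b_w)$, take $L=\{(v,g,g(b_v)):v\in V,\ g\in\mathcal H\}$.

For the second claim, fix $L$ of the stated size. Call $v$ *crowded* if $L$ contains more than $1/8$ of the elements whose first coordinate is $v$. At most a $\delta/8$ fraction of $V$ is crowded. For every other $v$, let
$$L_v=\{b:\Pr_g[(v,g,g(b))\in L]\ge1/4\}.$$
If $L_v$ is nonempty and $b$ is uniform in it, the leftover hash lemma [24] says that $(g,g(b))$ is within total variation distance $\frac12\sqrt{\lambda/|L_v|}$ of uniform. Membership in $L$ distinguishes the two distributions with advantage at least $1/8$. Hence $|L_v|\le16\lambda$.

Let $c_u$ be the fraction of edges at $u$ that lead to crowded vertices. Let $d_u$ be the maximum over $b$ of the fraction of edges $f=(u,v)$ with $v$ uncrowded and $\pi_f(b)\in L_v$.

By regularity, $\mathbb E\,c_u\le\delta/8$. Labeling each $u$ by its maximizer, and each $v$ randomly from $L_v$, shows that $\mathbb E\,d_u\le16\lambda\cdot\mathrm{val}$. By Markov's inequality, $c_u+d_u\le1/4$ for all but a $\delta$ fraction of $U$.

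For such a $u$ and any $b$, we have $\Pr[\omega_i(b)\in L]\le1/4+c_u+d_u\le1/2$, independently for each $i$. So $L$ passes a random test with probability at most $\delta+|\Sigma|2^{-q}\le2\delta$.

By Hoeffding's inequality and a union bound over $L$, the claim fails with probability at most $2^{|\Omega|}\exp(-2\delta^2R)=o(1)$. ■

### A.2 The Path Instance

We describe a flow of value $\Gamma$ in an acyclic network. To convert it into marginals, subdivide every arc at least once so that the network is layered. Let $X_j$ be the node visited in layer $j$, and take the table entries to be the arc flows divided by $\Gamma$.

Consistent distributions then correspond exactly to decompositions of the flow into weighted source-sink paths. We continue to call these paths atoms, and their weights masses. The variable $X_1$ identifies the first arc of an atom.

Let $K=2^\lambda$. A *coarse sieve* is a bundle of parallel arcs, each carrying $1/K$. A *fine sieve* is a bundle of parallel arcs, each carrying $1/K^2$. The network has four kinds of components.

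- **Tests.** Each test has an entry node and an exit node. A unit arc, called its *input*, runs from the source to the entry. Another unit arc runs from the exit to the sink. The entry is joined to the exit by $|\Sigma|$ *lanes* of one unit each, indexed by labels. Lane $b$ goes through $q$ *meetings*, linked by single unit arcs. Its $i$th meeting is with the track $(i,\omega_i(b))$.

- **Tracks.** There is a track for each $(i,\omega)\in\{1,\dots,q\}\times\Omega$. It carries one unit from the source to the sink, and visits its meetings in lexicographic order of (test, lane). Every segment outside a meeting, including the first and the last, is a coarse sieve.

- **Meetings.** A meeting has two nodes. Its lane and its track both enter the first node and leave from the second. The nodes are joined by a single unit arc and by a fine sieve carrying one unit.

- **Filler.** A further $|\Sigma|-1$ units run from the source to the first entry, from each exit to the next entry, and from the last exit to the sink. Each of these segments is a fine sieve.

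The network is acyclic and has polynomial size. Its flow value is
$$\Gamma=R+q|\Omega|+|\Sigma|-1\le(1+2\delta^2)R.$$

Fix any decomposition. Call an atom *light* if its mass is at most $1/K^2$, *heavy* if its mass exceeds $1/K$, and *medium* otherwise. Only light atoms can cross a fine sieve, and no heavy atom can cross a coarse sieve.

Let $\Lambda$ be the mass of the light atoms that start on tracks, plus the mass of the non-heavy atoms that start on inputs. The *peak* of a track is the largest light mass on any of its segments.

**Lemma A.2 (Limited Movement)** *The peaks of all the tracks sum to at most $(q+1)\Lambda$.*

*Proof:* A track neither brings heavy atoms to a meeting nor takes any away. The non-heavy mass of a lane is therefore unchanged by a meeting. Consequently, the light mass that the track gains at a meeting equals the medium mass that the lane gains.

For $0\le i\le q$, let $M_i$ be the medium mass in a lane just after its $i$th meeting, summed over all lanes of all tests. The filler is entirely light, so $M_0$ is the medium mass that starts on inputs. By the previous paragraph, $M_i-M_0$ is the net gain in light mass, from source to sink, of the tracks whose first coordinate is at most $i$.

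The filler leaves the source and reaches the sink with the same light mass. So the light mass that ends on tracks is at most the light mass that starts on tracks or inputs. Adding $M_0$ gives $M_i\le\Lambda$ for every $i$.

The peak of a track is at most its initial light mass plus the sum, over its meetings, of the medium mass in the departing lane. Summing over all tracks gives at most $\Lambda+\sum_{i=1}^qM_i\le(q+1)\Lambda$. ■

### A.3 Proof of Theorem 5.1(b)

For an atom $a$, let $w_a$ be its mass and $\phi_a\ge w_a$ the flow on its first arc. The chain rule gives
$$\Gamma\big(H(p)-H(X_1)\big)=\sum_aw_a\log(\phi_a/w_a)=:\Delta.\tag{5}$$

Suppose $\mathrm{val}=1$, and let $L$ be the set from Lemma A.1. Use one atom for each input, and atoms of mass $1/K^2$ for the filler. Use atoms of mass $1/K^2$ on the tracks $(i,\omega)$ with $\omega\in L$, and atoms of mass $1/K$ on the other tracks.

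In each test, send the input atom down a lane $b$ with every $\omega_i(b)\in L$, and fill the other lanes with filler. At each meeting, the lane or the track consists entirely of light atoms. These cross the fine sieve, the remaining unit crosses the single arc, and all atoms return to their own lane or track.

Only the tracks with $\omega\in L$ contribute to (5), and each contributes $\lambda$. Thus $\Delta=q|\Omega|\le\Gamma$, and $H^*\le H(X_1)+1$.

Now suppose that $\mathrm{val}\le\lambda^{-2}$ and that the conclusion of Lemma A.1 holds. Let $D=\lambda^{1-\delta}$. Assume for contradiction that some decomposition has
$$\Delta\le(1-4\delta)R\log D.$$

Every atom counted in $\Lambda$ has $\phi_a/w_a\ge K$. Hence $\Lambda\le R(\log\lambda)/\lambda$. Let $L$ be the set of $\omega$ for which some track $(i,\omega)$ has peak at least $1/D$. By Lemma A.2 and the bound $q\le2\lambda^{\delta/4}$,
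$$|L|\le D(q+1)\Lambda=O\big(\delta^{-2}q^2\lambda^{-\delta}\log\lambda\big)\,|\Omega|=o(|\Omega|).$$

By (5), the input atoms of mass less than $1/D$ have total mass at most $(1-4\delta)R$. At least $4\delta R$ tests therefore have an input atom of mass at least $1/D$. Such an atom is heavy, so it follows a single lane $b$ from entry to exit.

At each meeting on that lane, the fine sieve needs one unit of light mass, and the lane supplies at most $1-1/D$. The track must supply at least $1/D$, so $\omega_i(b)\in L$ for every $i$. Thus $L$ passes at least $4\delta R$ tests, contradicting Lemma A.1.

It follows that
$$H^*-H(X_1)\ge\frac{(1-4\delta)R\log D}{\Gamma}\ge(1-O(\delta))\log\lambda.$$
Taking $h$ to be an integer in $[H(X_1)+1,H(X_1)+3]$ completes the proof. ■
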